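\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Minimal width of hole-like functions]{The minimal width of hole-like functions with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly how many neurons a $[0,1]$-valued network with one hidden layer needs to separate a point of $\R^n$, $n\ge2$, from an arbitrary closed set with accuracy $\epsilon$. The answer is $2\lfloor (n-1)/\epsilon\rfloor-3n+5$ for every sigmoidal activation and $\epsilon<1/2$, and $3\lfloor (n-1)/\epsilon\rfloor-3n+6$ for the ReLU activation and $\epsilon\le1/9$. The lower bounds come from sharp maximum principles at infinity. For fixed small $\epsilon$, separating $N$ points in general position takes order $N$ ReLU neurons, while a cubic grid of $N$ points takes $N^{1/n}$ up to a power of $\log N$. The logarithm is absent in the plane and unavoidable in higher dimensions.
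\end{abstract}

\maketitle

\section{Introduction}

Networks with one hidden layer are dense in the continuous functions on a compact subset of $\R^n$ \cite{cybenko,hornik}. Sung \cite{sung} recently proposed a geometric approach to universal approximation whose basic piece is a \emph{hole-like function}. Given a point $p$, a closed set $A\not\ni p$ and $\epsilon>0$, this is a network $h$ with one hidden layer which takes values in $[0,1]$ on all of $\R^n$, is less than $\epsilon$ at $p$, and is greater than $1-\epsilon$ on $A$ \cite[Lemmas 3.1 and 3.3]{sung}. It is obtained there as a Riemann sum over a fine triangulation of $SO(n)$, and a finite set is handled by using one such function for each point. The neurons are not counted, and Sung points out that there may be very many. It is natural to ask how few would do.

Several earlier results bear on this question. First, there are qualitative results on the whole space. One hidden layer approximates every continuous function vanishing at infinity uniformly on $\R^n$ \cite{ito,nuland}, although for $n\ge2$ no nonzero network itself vanishes at infinity \cite{nuland}; related obstructions to localization appear in \cite{chui,wang}. Second, Wojtowytsch \cite{woj} found, in odd dimensions, the optimal infinitely wide ReLU network which is $1$ at the origin and $0$ outside the unit ball. This is the closest extremal problem we know of, but the quantity minimized is a norm of the weights. Third, there are lower bounds on the width for mean square approximation of radial functions and indicators of balls \cite{eldan,safran}. They concern a prescribed target, whereas a hole may have any shape and be arbitrarily narrow.

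In this paper we find the minimal width of a hole-like function exactly, in every dimension $n\geq 2$ and with no restriction on the weights. It is
$$2\Big\lfloor \frac{n-1}{\epsilon}\Big\rfloor-3n+5\quad\text{(sigmoidal)},\qquad
3\Big\lfloor \frac{n-1}{\epsilon}\Big\rfloor-3n+6\quad\text{(ReLU)},$$
for $\epsilon<1/2$ and $\epsilon\le 1/9$ respectively. In particular, it is the same for all sigmoidal activations. Behind the first formula is the inequality
$$\sup_{\R^n}|f|\le \frac{m}{n-1}\,\limsup_{|x|\to\infty}|f(x)|$$
for sigmoidal networks of width $m\ge n-1$. The constant is best possible when $m-n$ is odd, and otherwise the best constant is $(m-1)/(n-1)$. We then show that using one hole for each point of a finite set is optimal, up to a constant, in general position but very wasteful for a grid. For fixed $\epsilon$, a ReLU network of width $m$ can have order $m^2$ holes in the plane and order $m^n/\log^{2n}m$ holes in $\R^n$. It can never have more than $\binom mn$.

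Our lower bounds for one hole follow the network to infinity along the intersections of its hyperplanes. This gives linear inequalities on the matroid of its directions, which we exploit by a greedy choice of flats. The optimal sigmoidal hole is built on Gale's point configuration \cite{gale}. For the grid, we cancel unwanted holes at rational points by means of the M\"obius function, and cut off the periodic pattern by tilting the neurons slightly. Two questions are left open: the exact ReLU width for $\epsilon>1/9$, and the exponent of the logarithm for the grid when $n\ge3$, which we only place between $n-2$ and $2n$.

\section{Preliminaries}

Throughout, $n\ge2$ and $r:=n-1$. As in \cite{sung}, a \emph{sigmoidal} activation $\sigma$ is a bounded, continuous, strictly monotone function on $\R$, and $\tau(t):=\max(0,t)$ is the ReLU. A \emph{network of width $m$} with activation $\alpha\in\{\sigma,\tau\}$ is a function on $\R^n$ of the form
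$$a_0+\sum_{i=1}^m a_i\,\alpha(w_i\cdot x+b_i),$$
where some coefficients may vanish. An affine change of the values of $\sigma$ does not alter this class, so we assume that $\sigma$ increases from $-1$ to $1$. The hat function
$$\Lambda(t):=\max(0,1-|t|)=\tau(t+1)-2\tau(t)+\tau(t-1)$$
takes three ReLU neurons.

Let $K\subset\R^n$ be finite and nonempty, and let $0<\epsilon<1/2$. We say that $h$ \emph{$\epsilon$-separates} $K$ from a closed set $A$ if
$$h(\R^n)\subseteq[0,1],\qquad h<\epsilon\ \text{ on }K,\qquad h>1-\epsilon\ \text{ on }A .$$
Let $W_\alpha(K,\epsilon)$ be the least $m$ such that $K$ can be $\epsilon$-separated from every closed set disjoint from it by a network of width $m$ with activation $\alpha$. (The ReLU lemma of \cite{sung} also has $h=0$ near the point. Our lower bound applies to it a fortiori.) We write
$$\|f\|:=\sup_{\R^n}|f|,\qquad \beta(f):=\limsup_{|x|\to\infty}|f(x)| .$$

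Let $E$ be a finite set of pairwise nonparallel unit vectors. The \emph{rank} of $F\subseteq E$ is the dimension of its span, and $F$ is a \emph{flat} if $F=E\cap\operatorname{span}F$. The \emph{classes over} a flat $F$ are the sets $F'\setminus F$, where $F'\supset F$ is a flat whose rank is larger by one. They partition $E\setminus F$, and every flat containing $F$ is the union of $F$ and some of them.

In Section 5 we use the uniform law of large numbers \cite[Theorem 8.3.23]{vershynin}: for $s$ independent samples and a class of sets of VC dimension $d$, the expected supremum of the difference between frequency and probability is at most an absolute constant times $\sqrt{d/s}$. Half-spaces in $\R^k$ have VC dimension $k+1$.

\section{Maximum principles at infinity}

A hole-like function is nearly constant at infinity and far from that constant at one point. We therefore want to bound $\|f\|$ in terms of $\beta(f)$. We begin by collecting parallel neurons.

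\begin{Lemma}\label{decomp}
A bounded network $f$ of width $m$ can be written as
$$f(x)=c+\sum_{e\in E}g_e(e\cdot x),$$
where $E$ consists of pairwise nonparallel unit vectors, and each $g_e$ is continuous and nonconstant, with finite limits $\pm j_e$ at $\pm\infty$. If $m_1$ of the $g_e$ are monotone and $m_2$ are not, then
$$m_1+2m_2\le m\ \text{ for }\sigma,\qquad 2m_1+3m_2\le m\ \text{ for }\tau .$$
For $\tau$, the $g_e$ are piecewise linear with at most $m$ breakpoints in total.
\end{Lemma}
\begin{proof}
For $\sigma$, group the neurons by direction and move constants into $c$. A group which is not monotone contains at least two neurons.

For $\tau$, use $\tau(t)=(t+|t|)/2$ to write $f=c+w\cdot x+\sum g_e(e\cdot x)$, where $g_e$ is a linear combination of functions $|t-t_i|$. Let $s_e$ be the sum of its coefficients. Since $f$ is bounded,
$$0=\lim_{t\to\infty}f(tx)/t=w\cdot x+\sum s_e|e\cdot x|\quad\text{for all }x .$$
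Differentiability at a generic point of $e^\perp$ gives $s_e=0$, and then $w=0$. So $g_e$ is constant near $\pm\infty$, with opposite values. Discard it if it is identically zero. Otherwise it has at least two breakpoints, and it is monotone if it has only two.
\end{proof}

We call $e$ monotone if $g_e$ is, and we call a class \emph{simple} if it consists of a single monotone element. For $F\subseteq E$ put
$$v(F):=\sum_{e\in F}g_e(0),\qquad f_F(x):=c+\sum_{e\in F}g_e(e\cdot x).$$
Thus $f(0)=c+v(E)$, and $|v(e)|\le|j_e|$ for monotone $e$.

\begin{Lemma}\label{flats}
Let $F$ be a flat of rank at most $r$.
\begin{itemize}
\item[(a)] There are signs $s_e$ such that $\|f_F\|+\big|\sum_{e\notin F}s_ej_e\big|\le\beta(f)$.
\item[(b)] Suppose that $F$ is built from $\emptyset$ by adjoining one class at a time, and let $S$ be the union of the simple classes used. Then $|c|+\sum_{e\in S}|j_e|\le\|f_F\|$.
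\end{itemize}
In particular,
\begin{equation}\label{two}
c+v(F)\le\beta(f),\qquad |c|+\sum_{e\in S}|j_e|\le\beta(f).
\end{equation}
\end{Lemma}
\begin{proof}
Choose $y\ne0$ with $E\cap y^\perp=F$, and let $s_e$ be the sign of $e\cdot y$. For every $x$,
$$\lim_{t\to\pm\infty}f(x+ty)=f_F(x)\pm\sum_{e\notin F}s_ej_e .$$
Both limits are at most $\beta(f)$ in absolute value, which proves (a). If $D$ is a class over a flat $F'$, the same argument applied to $f_{F'\cup D}$ gives $\|f_{F'}\|+|\sum_{e\in D}s_ej_e|\le\|f_{F'\cup D}\|$. Starting from $\|f_\emptyset\|=|c|$, we obtain (b).
\end{proof}

By (a), $\|f\|=\beta(f)$ unless $E$ has rank $n$. In the next two lemmas the directions may be in special position and the numbers $v(e)$ may have either sign.

\begin{Lemma}\label{maxsigma}
Let $k\ge0$ be an integer. Every sigmoidal network $f$ of width $r+2k+1$ satisfies
$$\|f\|\le\Big(1+\frac{2k}r\Big)\beta(f).$$
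\end{Lemma}
\begin{proof}
Suppose not. After a translation and multiplication by a constant, $\beta(f)\le r$ and $f(0)>r+2k$. Then $E$ has rank $n$. Give monotone elements cost $1$ and the others cost $2$. Write $\kappa(F)$ for the total cost of $F$, and put $X:=v-\kappa$. By Lemma \ref{decomp}, $\kappa(E)\le r+2k+1$.

Start from the empty flat, and adjoin a class with $X>0$ as long as there is one and the rank is less than $r$. Let $F$ be the resulting flat, so that $X(F)\ge0$. Every class used which is not simple has $v>2$, and every simple one has $v(e)+|j_e|>2$. If $F$ had rank $r$, we would get $v(F)+\sum_{e\in S}|j_e|>2r$, contradicting the sum of the two inequalities (\ref{two}). So $F$ has rank less than $r$, and $X\le0$ on all classes over $F$.

Let $H\supset F$ be any flat of rank $r$. Then $X(H)\ge X(E)$, so
$$r\ge c+v(H)\ge f(0)-\kappa(E)+\kappa(H)>r+2k-\kappa(E)+\kappa(H).$$
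Since $\kappa(H)\ge r$ and costs are integers, this forces $\kappa(H)=r$ and $\kappa(E)=r+2k+1$. Thus every such $H$ consists of $r$ independent monotone elements. Each element of $E$ lies in some such $H$. Hence all elements are monotone, $|E|=r+2k+1$, and $|F|<r$.

Now let $I$ consist of $r-|F|$ elements of $E\setminus F$ with the largest values of $|j_e|$. The set $H:=F\cup I$ lies in a flat of rank $r$. That flat has only $r$ elements, so it equals $H$. It can be built from simple classes alone, and Lemma \ref{flats} gives
\begin{equation}\label{vertex}
|c|+\sum_{e\in H}|j_e|+|J|\le r,\qquad\text{where } J=\sum_{e\notin H}s_ej_e .
\end{equation}
As $\sum_{e\in F}|j_e|\ge v(F)\ge|F|$, we get $\sum_{e\in I}|j_e|\le|I|$. By the choice of $I$, it follows that $|j_e|\le1$ for all $e\notin H$. There are $2k+1$ such elements, and an odd number of signs cannot sum to zero. Therefore
$$|J|\ge1-\sum_{e\notin H}(1-|j_e|)=\sum_{e\notin H}|j_e|-2k .$$
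With (\ref{vertex}) this gives $f(0)\le|c|+\sum_{e\in E}|j_e|\le r+2k$, a contradiction.
\end{proof}

For the ReLU a step takes two neurons and a hat only three, which changes the extremal configuration.

\begin{Lemma}\label{maxrelu}
Let $M\ge8r$ be an integer. Every bounded ReLU network $f$ of width $3M+2$ satisfies
$$\|f\|\le\Big(\frac{2M}r-1\Big)\beta(f).$$
\end{Lemma}
\begin{proof}
Otherwise we may assume that $\beta(f)\le r$ and $f(0)>2M-r$, so that $E$ has rank $n$. Put $\delta:=r+c\in[0,2r]$. Our assumption and (\ref{two}) give
\begin{equation}\label{three}
v(E)>2M-\delta,\qquad v(F)\le2r-\delta,\qquad \sum_{e\in S}|v(e)|\le\delta
\end{equation}
for all $F$ and $S$ as in Lemma \ref{flats}.

Give monotone elements a cost $\gamma\in[\frac12,1]$ and the others cost $1$, and let $T$ be an upper bound for the total cost. The \emph{ratio} of a nonempty set is its value $v$ divided by its cost. Starting from $\emptyset$, adjoin $r$ times a class of largest ratio. By (\ref{three}), the part of $E$ not yet used always has ratio greater than $2(M-r)/T$, and hence so does each chosen class. The ratio of the unused part never increases, so the final flat has ratio at least $v(E)/T$. A class which is not simple costs at least $1$. If $k$ of the chosen classes are simple, (\ref{three}) therefore yields
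\begin{equation}\label{greedy}
\frac{2k\gamma(M-r)}T\le\delta,\qquad
\big(r-(1-\gamma)k\big)\frac{2M-\delta}T<2r-\delta .
\end{equation}

Suppose first that $m_1\ne1$. Then $m_2+m_1/2\le M$. This is clear for $m_1=0$, and for $m_1\ge2$ the left side is a multiple of $\frac12$ not exceeding $M+\frac23-\frac{m_1}6$. So we may take $\gamma=\frac12$ and $T=M$. If $k=0$, the second inequality of (\ref{greedy}) reads $\delta<\delta r/M$, which is false. Hence $k\ge1$, and the first inequality gives $\delta\ge7/8$.

Run the procedure again with $\gamma=\frac23$ and $T=M+\frac23$. Since $T\le\frac{13}{12}M$ and $M-r\ge\frac78M$, the first inequality gives $2k/3\le\frac{13}{21}\delta$ for the new $k$. Since $(2M-\delta)/T=2-(\delta+\frac43)/T$, the second gives
$$\delta<\frac{2k}3+\frac rT\Big(\delta+\frac43\Big)\le\frac{13}{21}\delta+\frac\delta8+\frac16 .$$
Thus $\delta<28/43<7/8$, a contradiction.

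Suppose now that there is exactly one monotone element $e$. Put $E':=E\setminus\{e\}$ and $a:=\max(0,-v(e))$. Then $|E'|\le M$ and $a\le |v(e)|\le\delta$. Every flat of $E'$ of rank at most $r$ has value at most $2r-\delta+a$. We claim that
$$v(E')\le\frac Mr(2r-\delta+a).$$
This is immediate if $v(E')\le0$ or if $E'$ has rank $r$. Otherwise the procedure above, applied to $E'$, finds a flat of rank $r$ and value at least $r\,v(E')/M$, which proves the claim. As $M/r\ge2$, we conclude that
$$v(E)\le2M-2(\delta-a)+v(e)=2M-2\delta+|v(e)|\le2M-\delta ,$$
contradicting (\ref{three}).
\end{proof}

\section{Main Theorem}

It remains to match the two maximum principles by constructions.

\begin{Theorem}\label{main}
Let $n\ge2$ and $p\in\R^n$. For every sigmoidal activation $\sigma$ and $0<\epsilon<1/2$,
$$W_\sigma(\{p\},\epsilon)=2\Big\lfloor\frac{n-1}\epsilon\Big\rfloor-3n+5 .$$
For $0<\epsilon\le1/9$,
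$$W_\tau(\{p\},\epsilon)=3\Big\lfloor\frac{n-1}\epsilon\Big\rfloor-3n+6 .$$
These are also the minimal widths for each individual closed set $A\not\ni p$ with bounded complement.
\end{Theorem}
\begin{proof}
Assume $p=0$ and put $q:=\lfloor r/\epsilon\rfloor\ge2r$. The two numbers in the statement are $2q-3r+2$ and $3(q-r+1)$.

Let $h$ $\epsilon$-separate $0$ from a set with bounded complement, and put $f:=1-\epsilon/2-h$. Then
$$\beta(f)\le\frac\epsilon2,\qquad f(0)>1-\frac{3\epsilon}2\ge\Big(\frac{2q}r-3\Big)\frac\epsilon2 .$$
The constant $2q/r-3$ is that of Lemma \ref{maxsigma} with $k=q-2r$, and that of Lemma \ref{maxrelu} with $M=q-r$. Here $M\geq 8r$ if $\epsilon\le1/9$. So the width exceeds $r+2k+1$ and $3M+2$ respectively, which gives both lower bounds.

For the upper bounds, let $A\not\ni0$ be closed. Since $q+1>r/\epsilon$,
$$\lambda_0:=\frac r{q-r+1}<\frac\epsilon{1-\epsilon}.$$
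Fix $\theta\in(1-\epsilon,1)$ with $\theta\lambda_0<\epsilon$. It suffices to find networks $G:\R^n\to[0,1]$ of the required width with $G(0)\ge 1-o(1)$ and $G\le\lambda_0+o(1)$ on $A$, because we can then take $h:=1-\theta G$. Let
$$u_i:=(-1)^i(1,i,i^2,\dots,i^r)\in\R^n .$$
Any $n$ of these vectors are independent. For the ReLU, take
$$G(x):=\frac1{q-r+1}\sum_{i=1}^{q-r+1}\Lambda(\lambda u_i\cdot x).$$
Then $G(0)=1$, and for large $\lambda$ at most $r$ terms are nonzero at any point of $A$.

For $\sigma$, let $m:=2q-3r+2$, so that $m\equiv r\pmod2$. We use the following form of Gale's lemma \cite{gale}, with the usual proof by the moment curve \cite[Section 3.5]{matousek}:
\begin{equation}\label{gale}
\text{if }x\ne0,\ s\in\{\pm1\}^m\text{ and }s_iu_i\cdot x\ge0\text{ for all }i,\text{ then }\Big|\sum s_i\Big|\le r .
\end{equation}
Indeed, $(-1)^iu_i\cdot x$ is a nonzero polynomial in $i$ of degree at most $r$. It cannot alternate weakly in sign at $r+2$ points, since its divided differences of order $r+1$ vanish. So $s_i=s_{i+1}$ for at most $r$ indices, and
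$$2\Big|\sum s_i\Big|\le|s_1+s_m|+\sum_{i<m}|s_i+s_{i+1}|\le2r+2 .$$
Parity now gives (\ref{gale}).

By (\ref{gale}) and compactness of the unit sphere, there is $\delta>0$ such that $\min_is_iu_i\cdot x<-2\delta$ whenever $x\in A$ and $|\sum s_i|>r$. Given $\eta>0$, choose $\lambda>0$ with $\sigma(\lambda\delta)>1-\eta$ and $\sigma(-\lambda\delta)<-1+\eta$, and put
$$\Psi(x):=\sum_{i=1}^m\sigma\big(\lambda(u_i\cdot x+\delta)\big).$$
Clearly $\Psi<m$ and $\Psi(0)>m-m\eta$. The $i$-th term exceeds $1-\eta$ if $u_i\cdot x\ge0$, and it always exceeds $-1$. Hence $\Psi>-r-m\eta$ on $\R^n$ by (\ref{gale}). For $x\in A$, take $s_i=-1$ if $u_i\cdot x<-2\delta$ and $s_i=1$ otherwise. The choice of $\delta$ gives $\sum s_i\le r$, and the $i$-th term is less than $s_i+\eta$. So $\Psi<r+m\eta$ on $A$. Since $2r/(m+r)=\lambda_0$, the network
$$G:=\frac{\Psi+r+m\eta}{m+r+m\eta}$$
has the required properties as $\eta\to0$.
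\end{proof}

The sigmoidal hole just constructed takes values in $(0,1)$, as in \cite[Lemma 3.1]{sung}. The functions $\Psi$ with $m=r+2k$ and $2\sum_{i\le M}\Lambda(u_i\cdot x)-r$ show that the constants in Lemmas \ref{maxsigma} and \ref{maxrelu} are best possible.

\section{The width for finite $K$}

In this section the activation is the ReLU. We obtain lower bounds by testing the network against a measure which is small on half-spaces.

\begin{Lemma}\label{test}
Let $h$ be a ReLU network of width $m$ with values in $[1-\epsilon,1]$ outside a bounded set. Let $\nu$ be a finitely supported signed measure of total mass zero, with $|\nu(S)|\le D$ for every half-space $S$. Then $|\int h\,d\nu|\le\epsilon mD$.
\end{Lemma}
\begin{proof}
Decompose $f:=1-\epsilon/2-h$ by Lemma \ref{decomp}. Lemma \ref{flats}(a) with $F=\{e\}$ shows that $g_e$ has oscillation at most $\epsilon$. Hence $\sum_e\int|g_e'|\le\epsilon m$. Now integrate $g_e(e\cdot x)=-j_e+\int g_e'(t)\one_{\{e\cdot x>t\}}\,dt$ against $\nu$.
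\end{proof}

Write $A_\rho$ for the set of points at distance at least $\rho$ from $K$. The following elementary bounds delimit the possible widths.

\begin{Lemma}\label{range}
If $|K|=N$ and $W=W_\tau(K,\epsilon)$, then
$$N\le\binom Wn\qquad\text{and}\qquad W\le3N\big(\lfloor n/\epsilon\rfloor+1\big).$$
If no hyperplane contains $n+1$ points of $K$, then $W\ge(1-2\epsilon)N/(n\epsilon)$.
\end{Lemma}
\begin{proof}
Let $h$ $\epsilon$-separate $K$ from $A_\rho$, with $\rho$ small. The minimizers of $h$ on the closed $\rho$-ball about $p\in K$ form a compact subset of the open ball. Let $x$ be an extreme point of this set. The normals of the neuron hyperplanes through $x$ span $\R^n$, since otherwise $h$ would be affine, and hence constant, on a short segment centered at $x$. So the arrangement of these hyperplanes has at least $N$ vertices. This proves the first bound. The last one follows from Lemma \ref{test} with $\nu=\sum_{p\in K}(\delta_p-\delta_{p+\rho e_1})$ and $D=n$, where $e_1$ is a unit vector.

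For the upper bound, put $M:=\lfloor n/\epsilon\rfloor+1$ and choose $M$ generic hyperplanes $\{\ell_i=0\}$ through each point of $K$. Each point of $K$ then lies on exactly $M$ of them, each other point lies on at most $n$, and any $n$ normals are independent. Take $h:=1-M^{-1}\sum_i\Lambda(\lambda\ell_i)$ with $\lambda$ large.
\end{proof}

We shall show that the grid $K_L:=\{1,\dots,L\}^n$ nearly attains the first bound. Averaging the hyperplanes $u\cdot x\in\Z$ over integer vectors $u$ does not work, because a point with denominator $d$ lies on about one in $d$ of these families. We remove these extra holes using the normalized Ramanujan sums $\mu(d)/\varphi(d)$, where $\mu$ and $\varphi$ are the functions of M\"obius and Euler.

\begin{Lemma}\label{mobius}
Let $Q\ge2$ be an integer and $U:=\{1,\dots,Q^3\}^n$. Put $g(t):=\mu(d)/\varphi(d)$ if $t$ is rational with reduced denominator $d\le Q$, and $g(t):=0$ otherwise. Then
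$$P(x):=\frac1{|U|}\sum_{u\in U}g(u\cdot x)$$
equals $1$ on $\Z^n$, and $|P|\le(2n+1)/Q$ on $\R^n\setminus\Z^n$.
\end{Lemma}
\begin{proof}
The first assertion is clear. Note that $g$ has period $1$, that $|g|\le1$, and that $\sum_{0\le t<1}|g(t)|\le Q$. Let $x\notin\Z^n$, and let $d_j\le\infty$ be the order of $x_j$ in $\R/\Z$. If some $d_j\ge Q^2$, then $Q^2$ consecutive values of $u_j$ give distinct values of $u\cdot x$ modulo $1$, so $|P(x)|\le Q/Q^2$.

Otherwise each $u_j$ is uniform modulo $d_j$ up to total variation $1/Q$. Hence $P(x)$ is within $2n/Q$ of the mean of $g$ over $\frac1d\Z/\Z$, where $d>1$ is the least common multiple of the $d_j$. This mean is
$$\frac1d\sum_{b\mid d,\ b\le Q}\mu(b)=-\frac1d\sum_{b\mid d,\ b>Q}\mu(b).$$
The last sum has fewer than $d/Q$ terms, because $d/b<d/Q$.
\end{proof}

Next we prepare a cutoff on each hyperplane. A \emph{bump} is a compactly supported, continuous, piecewise linear function $\R\to[-1,1]$ with at most six breakpoints. It takes at most six ReLU neurons.

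\begin{Lemma}\label{cutoff}
Let $L,Q\ge2$. There are an integer $s\le C(n,Q)\log^{2n}L$, with $s=1$ if $n=2$, and a function $\chi:\R^n\to[0,1]$, vanishing outside $[0,L+1]^n$ and equal to $\one_{K_L}$ on $\Z^n$, with the following property. For any finite list of hyperplanes $H_i$, there are bumps $\psi_{il}$ and affine functions $a_{il}$, $1\le l\le s$, such that
\begin{itemize}
\item[(i)] $G_i:=\sum_{l\le s}\psi_{il}\circ a_{il}$ satisfies $|G_i-\chi|\le1/Q$ on $H_i$;
\item[(ii)] $|\sum_{l\le k}\psi_{il}\circ a_{il}|\le2$ on $H_i$ for all $k\le s$;
\item[(iii)] the linear parts of any $n$ of all the $a_{il}$ are independent.
\end{itemize}
\end{Lemma}
\begin{proof}
For $n=2$, take
$$\chi(x):=\max\big(0,\min(1,x_1,x_2,L+1-x_1,L+1-x_2)\big).$$
Its restriction to a line is a bump, composed with any linear function that is nonconstant on the line. Choose these linear functions pairwise independent.

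For $n\ge3$ we use the Fourier sampling method of \cite{barron,yukich}. Let $\zeta$ vanish outside $[-1,L-1]$, equal $1$ at $0$, and be continuous and linear on $[-1,0]$ and on $[0,L-1]$. Put
$$\chi(x):=\prod_{j=1}^n\big(\zeta(x_j-1)+\zeta(L-x_j)\big).$$
Each factor is a trapezoid with support $[0,L+1]$ and equal to $1$ on $[1,L]$. Also, $\chi$ is a sum of $2^n$ isometric copies of $Z(x):=\prod\zeta(x_j)$. From $|\hat\zeta(\theta)|\le\min(L,2/|\theta|,4/\theta^2)$ we get $\|\hat Z\|_{L^1}\le C(n)\log^nL$.

Let $\lambda$ have a smooth density supported in $[1,1+\eta]$, where $\eta:=1/(2^{n+1}nQ)$. Since $|t\zeta'(t)|\le1$, the function $Z$ is uniformly within $n\eta$ of
$$\mathbb E\,Z(\lambda x)=(2\pi)^{-n}\int\Gamma(\theta\cdot x)\hat Z(\theta)\,d\theta,\qquad\Gamma(t):=\mathbb E\,e^{i\lambda t}.$$
The Schwartz function $\Gamma$ does not depend on $L$. Dyadic linear interpolation gives $\Gamma(t)=\sum_{j\ge0,\,k\in\Z}\gamma_{jk}\Lambda(2^jt-k)$, where $\gamma_{jk}=O(4^{-j}(1+2^{-j}|k|)^{-2})$ is summable. Taking real parts, we obtain a number $V\le C(n,Q)\log^nL$ and a random pair $(\varsigma,a)$ such that
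$$\big|\chi(x)-V\,\mathbb E\,\varsigma\Lambda(a(x))\big|\le\frac1{2Q}\quad\text{for all }x .$$
Here $\varsigma$ is a sign, and $a$ is an affine function whose linear part has a density.

Take independent copies $(\varsigma_l,a_l)$, and put
$$Y_k:=\sup_x\Big|\sum_{l\le k}\big(\varsigma_l\Lambda(a_l(x))-\mathbb E\,\varsigma\Lambda(a(x))\big)\Big| .$$
We have $\Lambda(a(x))=\int\Lambda'(t)\one_{\{a(x)>t\}}dt$, and $\{a:a(x)>t\}$ is a half-space in $\R^{n+1}$. The uniform law of large numbers, applied to each sign, gives $\mathbb EY_s\le C_n\sqrt s$. Since $(Y_k)$ is a submartingale, Doob's inequality gives $\max_{k\le s}Y_k\le2C_n\sqrt s$ with probability at least $1/2$. On this event (i) and (ii) hold, on all of $\R^n$, with
$$s:=\big\lceil\max\big(V,(4C_nQV)^2\big)\big\rceil,\qquad\psi_l:=\frac Vs\,\varsigma_l\Lambda .$$
Make this choice independently for each $i$. Then (iii) holds almost surely.
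\end{proof}

\begin{Theorem}\label{grid}
Let $n\ge2$ and $0<\epsilon\le2^{-n-1}$. There is $C=C(n,\epsilon)$ such that, for all $L\ge2$,
$$C^{-1}L\log^{n-2}L\le W_\tau(K_L,\epsilon)\le
\begin{cases}CL&\text{if }n=2,\\ CL\log^{2n}L&\text{if }n\ge3.\end{cases}$$
The lower bound already holds for separating $K_L$ from $A_{1/2}$.
\end{Theorem}
\begin{proof}
We first prove the upper bound. Choose $Q$ so that $\eta:=(2n+10)/Q\le\epsilon/2$, and let $U,g,P$ be as in Lemma \ref{mobius}. For each pair $(u,t)$ with $u\in U$ and $g(t)\ne0$, list the hyperplane $\{u\cdot x=t\}$ if it meets $[0,L+1]^n$, and give it the weight $g(t)/(Q|U|)$. Repeat this list in $Q$ successive rounds. We get hyperplanes $H_i=\{\ell_i=0\}$ with weights $c_i$, $1\le i\le I$, where $I\le C(n,Q)L$. They have two properties:
\begin{itemize}
\item[(P1)] within one round, those through a given point have $\sum|c_i|\le1/Q$;
\item[(P2)] in the whole list, those containing a given line have $\sum|c_i|\le1/Q$.
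\end{itemize}
The second holds because a proper subspace contains at most $|U|/Q^3$ points of $U$.

Take $G_i$ from Lemma \ref{cutoff}, and put $S_k:=\sum_{i\le k}c_i\one_{H_i}G_i$. Suppose that the first $k$ indices contain $b$ complete rounds. By (P1) and (i), $S_k$ is within $2/Q$ of $(b/Q)\chi P$. Lemma \ref{mobius} then gives
\begin{equation}\label{partial}
\Big|S_k-\frac bQ\one_{K_L}\Big|\le\frac{2n+3}Q\quad\text{on }\R^n .
\end{equation}

We turn $S_I$ into a network by thickening and tilting the hyperplanes, on a different scale for every term. Number the pairs $(i,l)$ lexicographically by $t=1,\dots,Is$, and write $i(t),\psi_t,a_t$ accordingly. For $\delta>0$ define
$$f_\delta(z):=\sum_{t=1}^{Is}c_{i(t)}\,\psi_t\big(\delta^{-t}\ell_{i(t)}(z)+a_t(z)\big).$$
This is a network of width $6Is$. At any fixed point it equals $S_I$ when $\delta$ is small, so $f_\delta\ge1-\eta$ on $K_L$. Let $A$ be closed and disjoint from $K_L$. We claim that, for small $\delta$,
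\begin{equation}\label{claim}
-\eta\le f_\delta\le1+\eta\ \text{ on }\R^n,\qquad f_\delta\le\eta\ \text{ on }A .
\end{equation}
Given this, $h:=1-(f_\delta+\eta)/(1+2\eta)$ $\epsilon$-separates $K_L$ from $A$, as required.

Suppose that one of the inequalities (\ref{claim}) fails at points $z=z_\delta$, along a sequence $\delta\to0$. Call $t$ \emph{active} if its term is nonzero at $z$. Passing to a subsequence, we may assume that the set of active $t$ is fixed, and that either $z\to x\in\R^n$, or $|z|\to\infty$ and $z/|z|\to y$. Since bumps have compact support, every active $t$ satisfies
\begin{equation}\label{active}
\delta^{-t}\ell_{i(t)}(z)+a_t(z)=O(1),\quad\text{and hence}\quad\ell_{i(t)}(z)=O\big(\delta^t(1+|z|)\big).
\end{equation}

Assume that $|z|\to\infty$. For all but at most $n+1$ active $t$, the affine function $\ell_{i(t)}$ is a linear combination of the $\ell_{i(t')}$ with $t'>t$ active. For such $t$, (\ref{active}) gives $\delta^{-t}\ell_{i(t)}(z)=O(\delta|z|)$, and therefore $a_t(z)=o(|z|)$. So the linear part of $a_t$ vanishes at $y$. By (iii) this happens for at most $n-1$ values of $t$. Thus at most $2n$ terms are active, and $|f_\delta(z)|\le2n/Q<\eta$, a contradiction.

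Assume that $z\to x$, and call $H_i$ active if one of its terms is. Every active $H_i$ contains $x$. For the terms of $H_i$ which precede its last active one, (\ref{active}) gives $\delta^{-t}\ell_i(z)\to0$. Their sum therefore tends to $c_i$ times a partial sum of $G_i(x)$. By (ii), the whole contribution of $H_i$ is at most $(3+o(1))|c_i|$ in absolute value. If the active hyperplanes contain a common line, (P2) gives $|f_\delta(z)|\le(3+o(1))/Q$, again a contradiction.

Otherwise, let $k$ be the largest index such that the normals of the active $H_i$ with $i\ge k$ span $\R^n$. Let $t_0$ be the first number with $i(t_0)=k$. By (\ref{active}), $|z-x|=O(\delta^{t_0})$. Hence the terms with $t<t_0$ have sum tending to $S_{k-1}(x)$. The active $H_i$ with $i>k$ contain a common line, and $|c_k|\le1/Q$. So
$$|f_\delta(z)-S_{k-1}(x)|\le(6+o(1))/Q .$$
If the points $z$ lie in $A$, then $x\in A$ and $x\notin K_L$. In view of (\ref{partial}), the inequalities (\ref{claim}) hold at $z$ for small $\delta$. This contradiction proves the upper bound.

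For the lower bound we use the discrete Hilbert kernel, the classical source of the logarithm in triangular truncation \cite{kwapien}. Write points as $(y,z)\in\R^r\times\R$. For $y\in\Z^r$, put $k(y):=1/(y_1\cdots y_r)$ if $0<|y_j|\le L$ for all $j$, and $k(y):=0$ otherwise. Since $|\sum_{a=1}^L\sin(a\theta)/a|\le2$, we have $|\hat k|\le4^r$. Put $l:=\lceil L/2\rceil$ and $\omega(z):=\Lambda(z/l-1)$ for $z\in\Z$. Then $\omega$ is supported in $\{1,\dots,L\}$ and has sum $l$, and $|\hat\omega|$ is a Fej\'er kernel, with mean $1$ over a period. Define
$$\nu:=\sum_{y,z}k(y)\,\omega(z)\big(\delta_{(y,z)}-\delta_{(y,z+1/2)}\big).$$

Let $h$ $\epsilon$-separate $K_L$ from $A_{1/2}$. For the pairs $(y,z)$ that occur, the difference $h(y,z+\frac12)-h(y,z)$ is at least $1-2\epsilon$ if all $y_j>0$, and at most $\epsilon$ in absolute value otherwise. Hence
\begin{equation}\label{pairing}
\Big|\int h\,d\nu\Big|\ge\big(1-(2^r+1)\epsilon\big)\,l\,\Big(\sum_{a=1}^L\frac1a\Big)^r\ge\frac L4\log^rL .
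\end{equation}

Now let $S$ be a half-space. The support of $\nu$ consists of half-integer points of size $O(L)$. By Cramer's rule, as for threshold functions \cite{muroga}, $S$ or its complement agrees on this support with a set $\{2qz\le w\cdot y+b\}$, where $w\in\Z^r$, $b,q\in\Z$ and $0\le q\le L^{C(n)}$. If $q=0$, then $\nu(S)=0$. Otherwise
$$\nu(S)=\pm\sum_yk(y)\,\Phi(w\cdot y+b),\qquad\Phi(t):=\sum_z\omega(z)\one_{\{2qz\le t<2qz+q\}}\quad(t\in\Z).$$
On $[-\pi,\pi]$ we have $|\hat\Phi(\theta)|\le|\hat\omega(2q\theta)|\min(q,\pi/|\theta|)$. We apply Fourier inversion and integrate over the periods of $\hat\omega(2q\theta)$, which have length $\pi/q$. This gives
$$|\nu(S)|\le\frac{4^r}{2\pi}\int_{-\pi}^\pi|\hat\Phi(\theta)|\,d\theta\le4^r(2+\log q)\le C(n)\log L .$$
By Lemma \ref{test} and (\ref{pairing}), the width of $h$ is at least $C^{-1}L\log^{r-1}L$. Since $r-1=n-2$, the proof is complete.
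\end{proof}

\end{document}
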